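# Testing identity of collections of quantum states without quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Salvia and Giovannetti showed that $\Theta(\sqrt N d/\epsilon^2)$ samples decide whether $N$ sources emit the same $d$-dimensional state. Their test measures the copies from all sources jointly. We ask how many sources make this joint measurement unnecessary. If the sources sit in separate laboratories that communicate only classically, we show that $O(\sqrt N d/\epsilon^2+N^{1/5}d^{6/5}/\epsilon^{8/5})$ samples suffice, with two rounds of messages. We prove a lower bound for all separable measurements that matches up to a factor $(\log\log d)^{4/5}$ in the second term. Quantum communication therefore stops being useful at about $N=(d\epsilon^2)^{2/3}$ sources. The lower bound rests on an inequality for the overlap of two connected two-body density matrices.

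## 1 Introduction

Quantum devices can be validated against each other. If several sources are meant to prepare the same state, one can test whether they do without learning that state. The most economical tests measure copies from different sources jointly, so the copies must first be brought to one place.

In this work we ask whether this is still necessary when there are many sources. The optimal test of [FSG23] performs weak Schur sampling on the copies of each source, and then once on all copies together. Only the last step is nonlocal. One might expect the relative cost of forbidding nonlocal measurements to grow as the copies are spread over more laboratories. We find that it decreases, and that it is a constant once $N\ge(d\epsilon^2)^{2/3}$.

### 1.1 Results

We use the sampling model of [FSG23]. There are unknown $d$-dimensional states $\rho_1,\dots,\rho_N$ and known probabilities $p_i>0$, with $d,N\ge2$. Each of $M$ samples consists of a label $i\sim p$ and a copy of $\rho_i$. With $D_{\rm Tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, a test must distinguish the following cases with probability larger than $2/3$.

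- **Case A:** $\rho_1=\dots=\rho_N$.
- **Case B:** $\sum_ip_iD_{\rm Tr}(\rho_i,\sigma)>\epsilon$ for every state $\sigma$.

Our additional rule is that copies of $\rho_i$ stay in laboratory $i$. Labels and classical randomness are public. A laboratory may perform any operation on its own copies and send unlimited classical messages (LOCC).

Given the labels, every such test is *separable*: it is a post-processing of a POVM with elements $A_1\otimes\dots\otimes A_N$, $A_i\ge0$. We call a protocol *destructive* if in each step a laboratory measures some unused copies, announces the outcome and discards those copies. A step may depend on all earlier announcements. Put $\Lambda(x)=\log\log(8x)$.

**Theorem 1.1.** *For all weights $p$ and all $0<\epsilon<1$, a destructive protocol with two rounds of messages distinguishes Case A from Case B using*
$$O\left(\frac{\sqrt N d}{\epsilon^2}+\frac{N^{1/5}d^{6/5}}{\epsilon^{8/5}}\right)\ \text{samples.}$$

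**Theorem 1.2.** *For uniform weights and $\epsilon$ below a universal constant, every separable test requires*
$$\Omega\left(\frac{\sqrt N d}{\epsilon^2}+\frac{N^{1/5}d^{6/5}}{\epsilon^{8/5}\Lambda(d)^{4/5}}\right)\ \text{samples.}$$
*For destructive protocols, with any number of rounds, the factor $\Lambda(d)^{4/5}$ can be omitted.*

Let $N_*=(d\epsilon^2)^{2/3}$. Giving up quantum communication thus multiplies the sample complexity by
$$1+(N_*/N)^{3/10},$$
up to a factor $O(\Lambda(d)^{4/5})$. The dependence on $N$ is not obtained by the obvious reductions to two parties. Merging laboratories gives a lower bound independent of $N$, and comparing one pair of them uses only a fraction $2/N$ of the samples.

Theorem 1.1 is proved in Section 3. Each laboratory announces a noisy estimate of its state, and then measures an observable that compares its remaining copies with all the announcements. The Hilbert–Schmidt distance is replaced by a divergence that damps large eigenvalues, even when there are too few copies to learn their eigenvectors.

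Theorem 1.2 is proved in Section 4. Its main ingredient, Proposition 4.1, limits how strongly the two-body correlations of two many-body states can oppose each other. It may have other uses.

The results extend to sources that share a laboratory.

**Theorem 1.3.** *If the $N$ sources are divided among $L\ge2$ laboratories, then $O(\sqrt Nd/\epsilon^2+L^{1/5}d^{6/5}/\epsilon^{8/5})$ samples suffice for LOCC. For uniform weights, groups of equal size and small $\epsilon$, this is optimal up to a factor $O(\Lambda(d)^{4/5})$ in the second term.*

### 1.2 Motivation of the setting

One scenario proposed in [FSG23] has independent devices emitting copies at different rates. Such devices may be far apart, or built on platforms with no quantum interface. Each may still be able to process its own output coherently. Our results say when connecting them by a quantum network would save samples.

### 1.3 Related work

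#### 1.3.1 Classical distribution testing

Identity testing for collections was introduced in [LRR13]. Its sample complexity is $\Theta(\sqrt{Nd}/\epsilon^2+N^{1/3}d^{2/3}/\epsilon^{4/3})$ [DK16]. Classical samples can be announced, so locality costs nothing there. Our damping of large eigenvalues is analogous to the treatment of frequent symbols in [CDVV14]. Our use of a second-order inequality for product events to handle unlimited interaction is inspired by the gap-Hamming bound of [CR12].

#### 1.3.2 Quantum state testing

With unrestricted measurements, comparing two states takes $\Theta(d/\epsilon^2)$ copies [OW15, BOW19]. With single-copy measurements, comparison with the maximally mixed state already takes $\Theta(d^{3/2}/\epsilon^2)$ [CHLL22].

The closest work concerns two laboratories. Inner product estimation under LOCC was solved in [ALL22]. For our problem with $N=2$, Arunachalam and Schatzki [AS24] record the bounds $\Omega(d)$ and $O(d^2/\epsilon^4+d^{3/2}/\epsilon^2)$. They expect $O(d)$, which Theorem 1.2 excludes. The distributed model of [DSW26] has a known target state, one copy per node and short messages. We know of no earlier work on the dependence on $N$ in our setting.

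We use the unbiased tomography of [PSW25, PSTW25] as a subroutine. Wadhwa and Chen [WC26] applied it to certification, handling large eigenvalues by bucketing the spectrum of the known target. That typical Young diagrams limit the information in a collective measurement is familiar from tomography [CLL24]. Lemma B.1 below adapts the anticommutator argument that Christiansen [Chr24], following Bell, used for fermionic two-body operators. It is an analogue of the T2 condition of quantum chemistry [Maz12].

## 2 Preliminaries

We write $\lesssim$ for inequality up to a universal constant, $\|\cdot\|$ for the operator norm, and $\langle G,H\rangle=\operatorname{Tr}[G^\dagger H]$. Divided differences are denoted $f[x_0,\dots,x_k]$.

### 2.1 A damped distance measure

For $t>0$ put $\tau=\min(t,d)$ and $f=f^0+f^1$, where
$$f^0(x)=\frac1{t^2}\int_0^t(1-e^{-sx})\,ds,\qquad f^1(x)=\frac1d\int_0^\tau\frac{1-e^{-sx}}s\,ds .$$
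Both functions are increasing and concave. Also $f'(x)=\int e^{-sx}d\pi(s)$, for a positive measure $\pi$ on $[0,t]$ of mass at most $2$. Define
$$D_t(\rho,\sigma)=\operatorname{Tr}[(\rho-\sigma)(f(\rho)-f(\sigma))],\qquad w(x)=\frac{x}{(1+tx)^2}+\min(x,1/d),$$
and, for Hermitian $G$, $\|G\|_{\rho,t}^2=\operatorname{Tr}[\rho G^2]+\min(1,1/t)\|G\|_2^2$.

**Lemma 2.1.** *For states $\rho,\sigma$ and $\Delta=\rho-\sigma$,*
$$\tfrac1d\|\Delta\|_1^2+\|f(\rho)-f(\sigma)\|_2^2+\operatorname{Tr}[w(\rho)\Delta^2]\lesssim D_t(\rho,\sigma),\tag{1}$$
$$\|f(\rho)-f^1(\sigma)\|_{\rho,t}^2\lesssim \frac1{t^2}+\frac{\tau}{d^2}\|\Delta\|_2^2.\tag{2}$$

*Proof.* Restricting the integrals for the derivatives to $s\le t/(1+tx)$ and $s\le\tau/(1+\tau x)$ gives
$$(f^0)'(x)\gtrsim\frac1{(1+tx)^2},\qquad (f^1)'(x)\gtrsim\frac{\tau}{d(1+\tau x)}.$$
Thus $f'(x)\gtrsim1/(1+dx)$: use $f^0$ if $tx\le1$, and $f^1$ otherwise. For $x,y\in[0,1]$ it follows that
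$$2\ge f[x,y]\gtrsim\frac1{1+d(x+y)}+\frac1{(1+tx)(1+ty)}\gtrsim w(x).$$

Let $(x_a,u_a)$ and $(y_b,v_b)$ be the eigenpairs of $\rho$ and $\sigma$, and write $G_{ab}=\langle u_a|G|v_b\rangle$. For any differentiable $h$ we have $(h(\rho)-h(\sigma))_{ab}=h[x_a,y_b]\Delta_{ab}$. Hence $D_t=\sum f[x_a,y_b]|\Delta_{ab}|^2$, which bounds the last two terms of (1).

For the first term, choose a unitary $U$ with $\|\Delta\|_1=\langle U,\Delta\rangle$. Then apply Cauchy–Schwarz with $\sum|U_{ab}|^2(1+dx_a+dy_b)=3d$.

For (2), the bound $f^0(x)\le\min(x,1/t)$ gives $\|f^0(\rho)\|^2_{\rho,t}\le2/t^2$. Since $1-e^{-z}\le\sqrt z$, we have $f^1(x)\le2\sqrt{\tau x}/d$. Concavity gives $xf^1[x,y]^2\le f^1(x)^2/x\le4\tau/d^2$ and $f^1[x,y]\le\tau/d$. So $\|f^1(\rho)-f^1(\sigma)\|_{\rho,t}^2\le5\tau\|\Delta\|_2^2/d^2$. ∎

The same bounds, and the definition of $w$, give
$$f(x)^2/x\lesssim w(x)\le2\min(x,1/\tau).\tag{3}$$

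### 2.2 Schur–Weyl duality

The space $(\mathbb C^d)^{\otimes m}$ splits into blocks labelled by Young diagrams. Let $\Pi_q$ project onto the diagrams with at most $q$ rows and at most $q$ columns. We need three known facts.

**Jucys–Murphy bound.** For a set $S$ of registers let $J_S(H)=\sum_{k\in S}H_k$, and let $\Pi_q^S$ be the projector $\Pi_q$ on those registers. The branching rule gives $\Pi_q\le\Pi_q^S$. The sum of the swaps between one extra register and the registers in $S$ has as eigenvalues the contents of addable boxes [OV96]. Evaluating it on $\sum_y|y\rangle\otimes\phi_y$, for vectors $\phi_y$ in the range of $\Pi^S_q$, gives
$$\Big|\sum_{y,y'}\langle\phi_{y'}|J_S(|y\rangle\langle y'|)|\phi_y\rangle\Big|\le q\sum_y\|\phi_y\|^2.\tag{4}$$

**Typical diagrams.** The diagram obtained from $\rho^{\otimes m}$ is distributed as the RSK shape of a random word drawn from the spectrum of $\rho$ [OW15]. Its first row and first column have the lengths of the longest weakly increasing and strictly decreasing subsequences. Suppose $\rho\le3I/d$, $m\le n$, $1\le n\le d^2$ and $q=\lceil100\sqrt n\rceil$. A union bound gives
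$$\operatorname{Tr}[(I-\Pi_q)\rho^{\otimes m}]\le2\binom mq\binom{d+q-1}q\Big(\frac3d\Big)^q\le2\Big(\frac{3e^2n(1+q/d)}{q^2}\Big)^q\le2^{1-q}.\tag{5}$$

**Unbiased tomography** [PSTW25, Theorem 1.9]. There is a measurement on $\rho^{\otimes m}$ with Hermitian output $\hat\rho$ such that $\mathbb E\hat\rho=\rho$ and
$$\mathbb E[\hat\rho^{\otimes2}]=\frac{m-1}m\rho^{\otimes2}+\Big(\frac{\rho\otimes I+I\otimes\rho}m+\frac{\ell_m}{m^2}\Big)\mathrm{SWAP}-\mathrm{Lower}.$$
Here $\ell_m\le\min(d,2\sqrt m)$, and $\mathrm{Lower}$ is a nonnegative combination of operators $H\otimes H$ with $H$ Hermitian.

Take $m\sim\mathrm{Poi}(n)$ and $Y=m\hat\rho/n$, with $Y=0$ if $m=0$. Then $Z=Y-\rho$ has mean zero. With $\ell=\min(d,2\sqrt n,2n)$ and any $t\le\sqrt n$, the formula gives
$$\mathbb EZ^2\le\frac{d\rho+I}n+\frac{d\ell}{n^2}I,\qquad \mathbb E(\operatorname{Tr}[ZG])^2\le\frac2n\|G\|_{\rho,t}^2.\tag{6}$$

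## 3 Upper bound on the sample complexity

As in [FSG23], we Poissonize. From $\lceil6\mu\rceil$ samples keep a $\mathrm{Poi}(3\mu)$ number, which fails with probability $O(1/\mu)$. Assign each kept sample at random to one of three batches. Up to that failure probability, laboratory $i$ has three batches of independent $\mathrm{Poi}(n_i)$ sizes, where $n_i=\mu p_i$.

Set $t_{ij}=\sqrt{\mu\min(p_i,p_j,1/N)}$. Let $f_{ij},f^1_{ij},w_{ij}$ be the functions of Section 2.1 for $t=t_{ij}$. We will estimate
$$\mathcal M=\frac12\sum_{i,j}p_ip_jD_{t_{ij}}(\rho_i,\rho_j).$$
In Case A this is zero. In Case B, taking $\sigma=\rho_j$ shows that $\sum p_ip_jD_{\rm Tr}(\rho_i,\rho_j)>\epsilon$. Then (1) gives $\mathcal M\ge\delta:=c\epsilon^2/d$ for a universal $c>0$.

### 3.1 Building the estimator for $\mathcal M$

Let $\phi$ be a real function of a Hermitian matrix, with Taylor series
$$\phi(\rho+\Delta)=\sum_k\frac1{k!}\operatorname{Tr}[\phi_k(\rho)\Delta^{\otimes k}].$$
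The $\phi_k$ are Hermitian and permutation invariant. Assume that $\|\phi_k(0)\|$ grows at most exponentially, as it does for all functions below. On $m$ copies define the observable
$$\hat\phi=\sum_{S\subseteq[m]}n^{-|S|}\phi_{|S|}(0)_S,$$
where each term acts on the registers in $S$. The next lemma is a Poissonized Hoeffding decomposition (compare [GB10]).

**Lemma 3.1.** *If $m\sim\mathrm{Poi}(n)$, measuring $\hat\phi$ on $\rho^{\otimes m}$ gives an outcome with mean $\phi(\rho)$ and variance*
$$\mathcal V(\phi)=\sum_{k\ge1}\frac{\operatorname{Tr}[\phi_k(\rho)^2\rho^{\otimes k}]}{k!\,n^k}.$$

*Proof.* The mean follows from $\mathbb E\binom mk=n^k/k!$. In $\hat\phi^2$, the expected number of pairs $S,S'$ with $|S\cap S'|=k$, $|S\setminus S'|=a$ and $|S'\setminus S|=b$ is $n^{k+a+b}/(k!\,a!\,b!)$. Contracting $a$ registers of $\phi_{k+a}(0)/a!$ with $\rho$ and summing over $a$ gives $\phi_k(\rho)$, and likewise for $b$. The term $k=0$ is the squared mean. ∎

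The protocol has two rounds.

1. Laboratory $j$ computes estimates $Y_j$ and $Y_j'$ from its first two batches, as in Section 2.2, and announces them. Let $\tilde\rho$ be the state closest to $\sum_jp_jY_j'$ in Hilbert–Schmidt norm.
2. Laboratory $i$ measures $\hat\phi^{(i)}$ on its third batch, with $n=n_i$ and
$$\phi^{(i)}(\xi)=\sum_jp_j\operatorname{Tr}\big[(\xi-Y_j)\big(f_{ij}(\xi)-f^1_{ij}(\tilde\rho)\big)\big].$$
It announces the outcome $\mathcal D_i$.

The estimator is $\mathcal D=\sum_ip_i\mathcal D_i$.

**Proposition 3.1 (Unbiasedness).** $\mathbb E\mathcal D=\mathcal M$.

*Proof.* Put $Z_j=Y_j-\rho_j$ and $G_{ij}=f_{ij}(\rho_i)-f^1_{ij}(\tilde\rho)$. Since $G_{ij}-G_{ji}=f_{ij}(\rho_i)-f_{ij}(\rho_j)$, symmetrizing in $i,j$ gives
$$\mathbb E[\mathcal D\mid\text{round 1}]=\mathcal M-\sum_{i,j}p_ip_j\operatorname{Tr}[Z_jG_{ij}].\tag{7}$$
The $Z_j$ have mean zero and are independent of $\tilde\rho$. ∎

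**Proposition 3.2 (Bound on the variance).**
$$\operatorname{Var}\mathcal D\lesssim\frac N{\mu^2}+\frac{d\sqrt N}{\mu^{5/2}}+\frac{\mathcal M}\mu.$$

The proof is in Appendix A. The first and last terms have the same form as for the joint measurement of [FSG23]. The middle term is the cost of locality, and it grows more slowly with $N$ than the first.

*Proof of Theorem 1.1.* Accept if $\mathcal D<\delta/2$. By Chebyshev's inequality, the error probability in either case is at most a constant times
$$\frac{Nd^2}{\mu^2\epsilon^4}+\frac{\sqrt Nd^3}{\mu^{5/2}\epsilon^4}+\frac d{\mu\epsilon^2}.$$
This is as small as desired when $\mu$ is a large constant multiple of the stated bound. ∎

## 4 Lower bound on the sample complexity

We compare a collection of equal random states with a collection of independent ones, and interpolate between them. The rate at which the outcome distribution changes is governed by the inner products of the laboratories' scores, that is, the gradients of their log-likelihoods. Interaction can align the scores. To limit this, we bound the squared inner products by expressions that are affine in each laboratory's measurement operator. The mean of such an expression is the same for every POVM.

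For a state $a$ of $m$ registers, with one- and two-register marginals $a^{(k)}$ and $a^{(kl)}$, define
$$\gamma(a)=\sum_ka^{(k)},\qquad R(a)=\sum_{k\ne l}a^{(kl)}-\gamma(a)\otimes\gamma(a).$$

**Proposition 4.1 (Overlap inequality).** *Let $q\ge1$. Let $a,a'$ be states, of any numbers of registers, supported in the range of $\Pi_q$. Let $c,c'$ be Hermitian contractions on $\mathbb C^d$. Put $\gamma=c\gamma(a)c$ and $R=c^{\otimes2}R(a)c^{\otimes2}$, and define $\gamma',R'$ likewise. Then, for a universal $C$,*
$$\operatorname{Tr}[RR']\ge-C\Lambda(qd)^2\,q\operatorname{Tr}[\gamma'(\gamma+I/d)].$$

The proof is in Appendix B. In the next three lemmas, $d$ is large, $N\le d$ and $\epsilon\le1/200$. Laboratory $i$ has a fixed number $m_i\le n$ of copies, where $\sqrt d\le n\le d^2$. We set $q=\lceil100\sqrt n\rceil$ and $\Lambda=\Lambda(d)$. Terms $o(1)$ vanish as $d\to\infty$, uniformly in this range.

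Let $\xi_0,\dots,\xi_N$ be independent standard Gaussian vectors in the Euclidean space of Hermitian $d\times d$ matrices. For $u\in[0,1]$ put
$$\theta_i=\sqrt u\,\xi_0+\sqrt{1-u}\,\xi_i,\qquad X_i=I+\operatorname{clip}(\kappa\theta_i),\qquad\rho_i=\frac{X_i}{\operatorname{Tr}X_i},\qquad\kappa=\frac{30\epsilon}{\sqrt d}.$$
Here $\operatorname{clip}$ truncates eigenvalues to $[-\frac12,\frac12]$. It is the projection onto a convex set, so it is 1-Lipschitz in Hilbert–Schmidt norm. At $u=1$ we are in Case A.

**Lemma 4.1.** *At $u=0$, Case B holds with probability $1-o(1)$.*

*Proof.* By standard Gaussian bounds, with probability $1-e^{-\Omega(d)}$ we have $\|\theta_i\|\le3\sqrt d$, $|\operatorname{Tr}\theta_i|\le d$ and $\|\theta_i-\theta_j\|_2^2\ge d^2$ for all $i\neq j$. Then nothing is clipped, and $\|\rho_i-X_i/d\|_1\le\kappa$. From $\|H\|_1\ge\|H\|_2^2/\|H\|$ we get $\|\rho_i-\rho_j\|_1\ge5\epsilon-2\kappa>4\epsilon$. So $D_{\rm Tr}(\rho_i,\sigma)+D_{\rm Tr}(\rho_j,\sigma)>2\epsilon$ for every $\sigma$. Average over pairs. ∎

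Fix a POVM with elements $A_1\otimes\dots\otimes A_N$. Refine it by replacing each $A_i$ with the two operators $\Pi_qA_i\Pi_q$ and $(I-\Pi_q)A_i(I-\Pi_q)$. This loses no information, because $\Pi_q$ commutes with $\rho_i^{\otimes m_i}$. For a given outcome, let $s_i$ be the gradient of $\log\operatorname{Tr}[A_i\rho_i^{\otimes m_i}]$ with respect to $X_i$. Put
$$T=\sum_{i\ne j}\langle s_i,s_j\rangle.$$

**Lemma 4.2.** *Fix any $X_i$ with $I/2\le X_i\le3I/2$. Averaging over the outcomes of the refined POVM,*
$$\mathbb ET^2\lesssim\Lambda^2N^2qn^2/d.$$
*For the unrefined outcomes of a destructive protocol, this holds without $\Lambda^2$.*

*Proof.* Let $a_i$ be the state proportional to $(X_i^{1/2})^{\otimes m_i}A_i(X_i^{1/2})^{\otimes m_i}$. Completeness of the POVM gives
$$\mathbb E[a_1\otimes\dots\otimes a_N]=\rho_1^{\otimes m_1}\otimes\dots\otimes\rho_N^{\otimes m_N}.\tag{8}$$
Thus the mean of any expression affine in each $a_i$ is its value at $a_i=\rho_i^{\otimes m_i}$.

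Let $\gamma_i$ and $R_i$ be $\gamma(a_i)$ and $R(a_i)$ conjugated by $X_i^{-1/2}$ on each factor. Differentiation gives
$$s_i=\gamma_i-\nu_iI,\qquad\nu_i=m_i/\operatorname{Tr}X_i\le2n/d.$$
Both $s_i$ and $B_i:=R_i+s_i\otimes s_i$ are affine in $a_i$. Their means are $0$ and $-m_iI/(\operatorname{Tr}X_i)^2$.

For Hermitian $H$, the variance of $\sum_k(X_i^{-1/2}HX_i^{-1/2})_k$ in the state $a_i$ is nonnegative. Since $X_i^{-1}\le2I$, this gives
$$\operatorname{Tr}[R_i(H\otimes H)]\ge-2\operatorname{Tr}[\gamma_iH^2].\tag{9}$$
Consequently
$$\langle s_i,H\rangle^2\le b_i(H):=\operatorname{Tr}[B_i(H\otimes H)]+2\operatorname{Tr}[\gamma_iH^2],\tag{10}$$
and the quadratic form $b_i$ is affine in $a_i$.

Put $v_i=\sum_{j\ne i}s_j$. By (8), terms of $T^2$ with four distinct indices have mean zero. So do the cross terms in $b_i(v_i)$. Hence
$$\mathbb ET^2\le4\sum_i\mathbb E\langle s_i,v_i\rangle^2\le4\sum_i\mathbb Eb_i(v_i)=4\sum_{i\ne j}\mathbb Eb_i(s_j).$$
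Substituting $s_j\otimes s_j=B_j-R_j$, and using (9) for $R_j$, gives
$$b_i(s_j)\le\operatorname{Tr}[B_iB_j]-\operatorname{Tr}[R_iR_j]+2\operatorname{Tr}[\gamma_is_j^2]+2\operatorname{Tr}[\gamma_js_i^2].$$

By (5), all $a_i$ are supported in the range of $\Pi_q$ except with probability $N2^{1-q}$. Every term above is bounded by a fixed polynomial in $d$, so the exceptional outcomes contribute $o(1)$.

For the other outcomes, (4) gives $\gamma(a_j)\le qI$. So $\gamma_j\le2qI$ and $s_j^2\le2q\gamma_j+\nu_j^2I$. Proposition 4.1, with the contractions $(2X_i)^{-1/2}$ and $(2X_j)^{-1/2}$, gives
$$-\operatorname{Tr}[R_iR_j]\lesssim\Lambda^2q\operatorname{Tr}[\gamma_i(\gamma_j+I/d)].$$
Only expressions covered by (8) remain. We have $\mathbb E\operatorname{Tr}[\gamma_i\gamma_j]\le4n^2/d$, $\mathbb E\operatorname{Tr}\gamma_i\le2n$ and $\mathbb E\operatorname{Tr}[B_iB_j]\le16n^2/d^2$. As $\nu_j\le q$, we obtain $\mathbb Eb_i(s_j)\lesssim\Lambda^2qn^2/d$. This proves the first claim.

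The bound on $s_j^2$ also gives $\mathbb E\|s_j\|_2^2\lesssim qn$. This remains true without refinement, because the coarse score is the conditional mean of the fine score.

In a destructive protocol, $s_i$ is the sum of the scores of the steps of laboratory $i$. These increments have conditional mean zero. By (8) and (10), the increment $s'$ from a step on $m'$ copies satisfies $\mathbb E\langle s',H\rangle^2\le4m'\|H\|_2^2/d$, given the past. So $T$ is a martingale with increments $2\langle s',v_i\rangle$. Doob's inequality gives
$$\mathbb ET^2\le\frac{16n}d\sum_i\mathbb E\max_{\rm steps}\|v_i\|_2^2\le\frac{64n}d\sum_{i\ne j}\mathbb E\|s_j\|_2^2\lesssim\frac{N^2qn^2}d.\qquad∎$$

**Lemma 4.3.** *Let $P_u$ be the outcome distribution averaged over the Gaussians. Then*
$$d_{TV}(P_0,P_1)\lesssim\Lambda\epsilon^2Nn^{5/4}/d^{3/2}+o(1).$$
*For destructive protocols, $\Lambda$ can be omitted.*

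*Proof.* For a fixed outcome let $h_i(\theta_i)=\operatorname{Tr}[A_i\rho_i^{\otimes m_i}]$. These functions are bounded and Lipschitz. The Gaussian interpolation formula gives
$$\frac d{du}\mathbb E\prod_ih_i=\frac12\sum_{i\ne j}\mathbb E\Big[\langle\nabla h_i,\nabla h_j\rangle\prod_{k\ne i,j}h_k\Big].$$
When nothing is clipped, $\nabla h_i=\kappa h_is_i$. In general $\|\nabla h_i\|_2\le\kappa h_i\|s_i\|_2\le4\kappa nh_i$, and clipping has probability $e^{-\Omega(d)}$. Sum absolute values over the outcomes and integrate over $u$. This gives $d_{TV}\lesssim\kappa^2\sup_X\mathbb E|T|+o(1)$. Apply Lemma 4.2. ∎

*Proof of Theorem 1.2.* For uniform weights and small $\epsilon$, even unrestricted tests need $\Omega(\sqrt Nd/\epsilon^2)$ samples [FSG23, Theorem 1.2]. This proves the claim if $d$ is bounded or $N\ge N_*$. Otherwise put
$$n=c\left(\frac{d^{3/2}}{\Lambda N\epsilon^2}\right)^{4/5}$$
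for a small constant $c$. Since $2\le N<N_*$, we have $1/d\le N\epsilon^2\le d^{2/3}$. So $\sqrt d\le n\le d^2$ for large $d$.

Suppose $M\le Nn/2$. The labels are independent of the states, and by the Chernoff bound all $m_i\le n$ with probability $1-o(1)$. By Lemma 4.3, the acceptance probabilities at $u=0$ and $u=1$ differ by $O(c^{5/4})+o(1)$. By Lemma 4.1, a valid test makes them differ by at least $1/3-o(1)$. This is a contradiction for small $c$, so $M>Nn/2$. For destructive protocols, replace $\Lambda$ by $1$. ∎

## 5 Sources that share a laboratory

*Proof of Theorem 1.3.* Let laboratory $l$ hold $N_l$ sources, with total weight $P_l$ and average state $\bar\rho_l$. In Case B, the triangle inequality leaves two possibilities.

The first is that the collection $(\bar\rho_l)$, with weights $P_l$, is in Case B for $\epsilon/2$. Theorem 1.1 detects this, since forgetting labels inside a laboratory gives copies of $\bar\rho_l$.

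The second is that $\sum_l\sum_{i\in l}p_iD_{\rm Tr}(\rho_i,\bar\rho_l)>\epsilon/2$. Here each laboratory measures the estimator of [FSG23, Propositions 3.1 and 3.2] on its own sources. With $\mathrm{Poi}(\mu P_l)$ samples, that estimator has mean $e_l=2\sum_{i\in l}(p_i/P_l)\|\rho_i-\bar\rho_l\|_2^2$ and variance $O(N_l/(\mu P_l)^2+e_l/(\mu P_l))$. The sum of the outcomes, weighted by $P_l$, has mean $\bar e\gtrsim\epsilon^2/d$ and variance $O(N/\mu^2+\bar e/\mu)$. In Case A, $\bar e=0$. So $\mu=O(\sqrt Nd/\epsilon^2)$ suffices.

Run both tests and accept if both accept. For the lower bound, the first term is the unrestricted bound. The second follows from Theorem 1.2 by making the states within each laboratory equal. ∎

## 6 Conclusions and remarks

The sample complexity without quantum communication is now known up to constants for $N\ge N_*$, and for destructive protocols at every $N$. For general LOCC and $N<N_*$, a factor $\Lambda(d)^{4/5}$ remains. Accordingly, the threshold is located up to a factor $\Lambda(d)^{8/3}$. The loss comes from Lemma B.2 alone, and we do not know whether it can be removed from Proposition 4.1.

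We have not bounded the gate complexity of the second-round observables. The optimal rates with one round of messages, with a few qubits of communication, or under a rank promise are also left open.

## A Proof of Proposition 3.2

**Lemma A.1.** *Let $t^2\le n$, and let $O,F$ be Hermitian. At the state $\rho$,*
$$\mathcal V\big(\xi\mapsto\operatorname{Tr}[Of(\xi)]\big)\lesssim\operatorname{Tr}[w(\rho)O^2]/n,\tag{11}$$
$$\mathcal V\big(\xi\mapsto\operatorname{Tr}[(\xi-\rho)(f(\xi)-F)]\big)\lesssim\operatorname{Tr}[\rho(f(\rho)-F)^2]/n+1/n^2.\tag{12}$$

*Proof.* Work in an eigenbasis of $\rho$, with eigenvalues $x_a$. By the divided-difference expansion of $f(\rho+\Delta)$, the kernel $\phi_k(\rho)$ in (11) is the symmetrization of
$$k!\sum_{a_0,\dots,a_k}f[x_{a_0},\dots,x_{a_k}]\,O_{a_ka_0}\,|a_1\dots a_k\rangle\langle a_0\dots a_{k-1}|.$$
Symmetrization does not increase the seminorm $K\mapsto\|K\sqrt\rho^{\otimes k}\|_2$. Thus
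$$\operatorname{Tr}[\phi_k^2\rho^{\otimes k}]\le\sum\big(k!f[x_{a_0},\dots,x_{a_k}]\big)^2|O_{a_ka_0}|^2x_{a_0}\cdots x_{a_{k-1}}.$$
For $k=1$, use $xf[x,y]^2\le f(x)^2/x\lesssim w(x)$.

For $k\ge2$, use the Hermite–Genocchi formula. Let $(u_0,\dots,u_k)$ be uniform on the simplex, so that $u_0$ has density at most $k$. Then
$$k!\,|f[x_0,\dots,x_k]|\le\int s^{k-1}\,\mathbb Ee^{-su_0x_0}\,d\pi(s)\le\int s^{k-1}\min\Big(1,\frac k{sx_0}\Big)d\pi(s)\le\frac{4kt^{k-1}}{1+tx_0}.$$
So $\operatorname{Tr}[\phi_k^2\rho^{\otimes k}]\lesssim k^2t^{2k-2}\operatorname{Tr}[w(\rho)O^2]$. Summing in Lemma 3.1 proves (11).

In (12), $\phi_1=f(\rho)-F$. For $k\ge2$, the kernel is the symmetrization of a cyclic shift times the diagonal operator with entries $k!f[x_{a_1},\dots,x_{a_k}]$. Its norm is at most $2kt^{k-2}$. These terms sum to $O(1/n^2)$. ∎

Next we bound $\mathcal G:=\sum_{i,j}p_ip_j\mathbb E\|G_{ij}\|^2_{\rho_i,t_{ij}}$. By the definition of $t_{ij}$,
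$$\sum_{i,j}p_ip_jt_{ij}^{-2}\le3N/\mu.\tag{13}$$
Let $\bar\rho=\sum_ip_i\rho_i$ and $\tau_*=\min(\sqrt{\mu/N},d)$. The values of $\ell$ in (6) for the $N$ laboratories sum to at most $2N\tau_*$. Projection onto the set of states does not increase the distance to $\bar\rho$. Hence
$$\mathbb E\|\tilde\rho-\bar\rho\|_2^2\le\frac{2d}\mu+\frac{2d^2N\tau_*}{\mu^2}\le\frac{4d^2}{\mu\tau_*}.$$
Convexity and (1) give $\frac1d\sum_ip_i\|\rho_i-\bar\rho\|_2^2\lesssim\mathcal M$. Since $\min(t_{ij},d)\le\tau_*$, inequalities (2) and (13) now give
$$\mathcal G\lesssim N/\mu+\mathcal M.\tag{14}$$

Write $\operatorname{Var}\mathcal D=V_1+V_2$. Here $V_1$ is the mean of the variance given round 1, and $V_2$ is the variance of (7).

### A.1 Bound on $V_1$

Given round 1, the laboratories' outcomes are independent, so $V_1=\sum_ip_i^2\,\mathbb E\mathcal V(\phi^{(i)})$. The form $\mathcal V$ is quadratic and nonnegative, and it ignores additive constants. Split $\phi^{(i)}$ into three parts using
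$$\xi-Y_j=(\xi-\rho_i)+(\rho_i-\rho_j)-Z_j.$$
By convexity in the sum over $j$ and (12), the first part contributes $O(\mathcal G/\mu+N/\mu^2)$. By convexity, (11) and (1), the second contributes $O(\mathcal M/\mu)$.

In the third part, cross terms between different $j$ have mean zero. By (11), (6), (3) and (13), its contribution is at most a constant times
$$\frac1\mu\sum_{i,j}p_ip_j^2\operatorname{Tr}[w_{ij}(\rho_i)\,\mathbb EZ_j^2]\lesssim\frac1{\mu^2}\sum_{i,j}p_ip_j\Big(1+\frac d{t_{ij}}\Big)\lesssim\frac1{\mu^2}+\frac{d\sqrt N}{\mu^{5/2}}.$$

### A.2 Bound on $V_2$

Independence of the $Z_j$, convexity in the sum over $i$, and (6) give
$$V_2\le\frac2\mu\sum_{i,j}p_ip_j\,\mathbb E\|G_{ij}\|^2_{\rho_j,t_{ij}}\lesssim\frac{\mathcal G+\mathcal M}\mu.$$
The last step uses $G_{ij}=G_{ji}+f_{ij}(\rho_i)-f_{ij}(\rho_j)$ and (1). Adding the bounds and using (14) proves the proposition. ∎

## B Proof of Proposition 4.1

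We first show that $R'$ obeys an inequality bounding linear expressions in a test operator by quadratic ones. We then write $R$ as exactly such a combination of linear and quadratic terms.

Let $\mathcal S$ be the real space of Hermitian operators on $\mathbb C^d\otimes\mathbb C^d$ that commute with the swap. Every $W\in\mathcal S$ can be written as $\sum_\alpha c_\alpha E_\alpha\otimes E_\alpha$, with real $c_\alpha$ and orthonormal Hermitian $E_\alpha$. Define
$$\widetilde W(H)=\operatorname{Tr}_2[W(I\otimes H)],\qquad W*W=\sum_\alpha c_\alpha^2E_\alpha\otimes E_\alpha,\qquad \mathsf m=\operatorname{Tr}_2[W^2]=\sum_\alpha c_\alpha^2E_\alpha^2 .$$
The map $\widetilde W$ is self-adjoint, with eigenvalues $c_\alpha$, and $\widetilde{W*W}=\widetilde W\circ\widetilde W$. The inequalities $(E_\alpha\otimes I\pm I\otimes E_\alpha)^2\ge0$ and Cauchy–Schwarz give, respectively,
$$\pm W*W\le\tfrac12(\mathsf m\otimes I+I\otimes\mathsf m),\qquad|\operatorname{Tr}[W^2(H^\dagger\otimes H)]|\le\operatorname{Tr}[H^\dagger\mathsf mH].\tag{15}$$

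We also use $d\times d^2$ matrices $g=\sum_y\langle y|\otimes g_y$, on which $\widetilde W$ acts block by block. An example is $W^v=(\langle v|\otimes I)W$, for $v\in\mathbb C^d$.

### B.1 Constraints on two-body operators

Call a pair $(\gamma,R)$ with $R\in\mathcal S$ *admissible* if the following hold for all $H,v,g$:

- (a) $0\le\gamma\le qI$ and $R\ge-\gamma\otimes\gamma$;
- (b) $\langle H,\widetilde RH\rangle\ge-\operatorname{Tr}[H^\dagger\gamma H]$;
- (c) $|\langle R^v,g\rangle|^2\le2q\langle v|\gamma|v\rangle Q(g)$, where
$$Q(g)=\langle g,\widetilde Rg\rangle+\tfrac1q\operatorname{Tr}[gRg^\dagger]+4\operatorname{Tr}[g^\dagger\gamma g]+\operatorname{Tr}[g(I\otimes\gamma)g^\dagger].$$

Conditions (a) and (b) imply $Q\ge0$. If $(\gamma,R)$ is admissible, so is $(\gamma,uR)$ for $0\le u\le1$, since its form is at least $uQ\ge u^2Q$.

**Lemma B.1.** *The pairs in Proposition 4.1 are admissible.*

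*Proof.* Applying the isometry $v\mapsto cv\oplus\sqrt{I-c^2}\,v$ to every register preserves the Young diagram. Conditions (a)–(c) pass to the compression onto the first summand. So we may assume $c=I$.

Let $\psi$ purify $a$, and write $\langle\cdot\rangle$ for expectations in $\psi$. Taking $\phi_y=v_y\psi$ in (4) gives $\gamma\le qI$. The rest of (a) is positivity of marginals. Condition (b) is $\langle J(H)J(H)^\dagger\rangle\ge|\langle J(H)\rangle|^2$, with $J$ summing over all registers.

For (c), choose a uniformly random set $S$ of registers, and put $K_y=J_{S^c}(g_y)-\frac12\operatorname{Tr}[\gamma g_y]$. Then
$$\tfrac14\langle R^v,g\rangle=\mathbb E_S\sum_y\big\langle J_S(|v\rangle\langle y|)K_y\big\rangle.$$
Apply Cauchy–Schwarz to the vectors $\langle v|_k\psi$ and $\sum_y\langle y|_kK_y\psi$, for $k\in S$. This gives
$$\tfrac1{16}|\langle R^v,g\rangle|^2\le\tfrac12\langle v|\gamma|v\rangle\ \mathbb E_S\sum_{y,y'}\big\langle J_S(|y\rangle\langle y'|)K_y^\dagger K_{y'}\big\rangle.$$
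In the last expectation, substitute
$$K_y^\dagger K_{y'}=K_{y'}K_y^\dagger-J_{S^c}(g_{y'}g_y^\dagger)+J_{S^c}(g_y^\dagger g_{y'}).$$
Operators on $S^c$ preserve the range of $\Pi_q^S$, so (4) applies to the first two terms.

- With $\phi_y=K_y^\dagger\psi$, the first term contributes at most $q\,\mathbb E_S\sum_y\langle K_yK_y^\dagger\rangle=\frac q4\langle g,\widetilde Rg\rangle+\frac q2\operatorname{Tr}[g^\dagger\gamma g]$.
- With $\phi_y=(g_y^\dagger)_l\psi$ for each $l\in S^c$, the second contributes at most $\frac q2\operatorname{Tr}[g^\dagger\gamma g]$.
- The third contributes exactly $\frac14\operatorname{Tr}[g(R+\gamma\otimes\gamma)g^\dagger]$.

Since $\gamma\otimes\gamma\le qI\otimes\gamma$, the total is at most $\frac q4Q(g)$. ∎

### B.2 A quadratic equation for $R$

We need a variant of the Heinz inequality, proved by the usual Fourier method (compare [BP00]).

**Lemma B.2.** *If $A,B>0$, $K\ge16$ and $\|A\|\|B^{-1}\|\le K$, then $\|AZ\|\lesssim\log\log K\,\|AZ+ZB\|$ for every $Z$.*

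*Proof.* Let $\theta=1/\log K$. Mellin inversion gives
$$\frac{x^\theta}{1+x}=\frac12\int_{\mathbb R}\frac{x^{-it}\,dt}{\sin\pi(\theta+it)}.$$
In eigenbases of $A$ and $B$, this implies
$$A^{1-\theta}ZB^\theta=\frac12\int_{\mathbb R}\frac{A^{it}(AZ+ZB)B^{-it}}{\sin\pi(\theta+it)}\,dt.$$
Since $|\sin\pi(\theta+it)|^2=\sin^2\pi\theta+\sinh^2\pi t$, the left side has norm $O(\log(1/\theta))\|AZ+ZB\|$. Multiplying by $A^\theta$ and $B^{-\theta}$ costs at most $K^\theta=e$. ∎

From now on, let $\beta=C_0\Lambda(qd)$ for a large universal $C_0$, and put
$$\sigma=\beta(\gamma+I/d)^{1/2},\qquad\Sigma=\sigma\otimes I+I\otimes\sigma,\qquad\eta=\tfrac1{10}.$$
In particular $\gamma\le\eta\sigma^2$.

**Lemma B.3.** *If $(\gamma,R)$ is admissible, there is $W\in\mathcal S$ with $\mathsf m\le\eta q\sigma^2$ and*
$$R=\Psi(W):=\Sigma W+W\Sigma+W*W+\tfrac1qW^2.\tag{16}$$

*Proof.* Let $\sigma_1$ and $\sigma_2$ be left and right multiplication by $\sigma$ on $d\times d$ matrices, and let $\sigma_{12}=\sigma_1+\sigma_2$. Applying the tilde map turns (16) into
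$$\widetilde R=\sigma_{12}\widetilde W+\widetilde W\sigma_{12}+\widetilde W\circ\widetilde W+\tfrac1q\widetilde{(W^2)}.\tag{17}$$
Let $\mathcal K\subset\mathcal S$ be the compact set defined by
$$\widetilde W\ge-\sigma_{12}/4,\qquad W/q\ge-\Sigma/4,\qquad\mathsf m\le\eta q\sigma^2.$$
Steps 1–3 show that any solution in $\mathcal K$ lies in its interior. Step 4 deduces existence.

*Step 1: the two lower bounds.* By (a), (b) and (15)–(17),
$$(\sigma_{12}+\widetilde W)^2\ge(1-2\eta)\sigma_{12}^2,\qquad(\Sigma+W/q)^2\ge(1-2\eta)\Sigma^2.$$
The operators being squared are positive. Operator monotonicity of the square root gives
$$\widetilde W\ge-2\eta\sigma_{12},\qquad W/q\ge-2\eta\Sigma.\tag{18}$$

*Step 2: comparison with $Q$.* On $d\times d^2$ matrices, let $\sigma_1$, $\sigma_2$ and $U=\widetilde W$ act blockwise. Put $\sigma_3g=g(\sigma\otimes I)$ and $Vg=gW/q$. The $\sigma_k$ are positive and commute with each other. Also $U$ commutes with $\sigma_3$, and $V$ commutes with $\sigma_1$.

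Set $s=\sigma_1+\sigma_2+\sigma_3$ and $\mathcal A=s+U+V$. By (18), $\mathcal A>0$. With braces denoting anticommutators,
$$\mathcal A^2=s^2+\big(\{\sigma_1+\sigma_2,U\}+U^2\big)+\big(\{\sigma_2+\sigma_3,V\}+V^2\big)+2\sigma_3U+2\sigma_1V+\{U,V\}.$$
By (15) and (17), the first bracket is at least $\widetilde R-\eta s^2$. By (15) and (16), the second is at least right multiplication by $R/q$, minus $\eta s^2$. By (18) and $4xy\le(x+y)^2$, each of the next two terms is at least $-\eta s^2$.

For the last term, write $W_{ac,bd}=\langle a,c|W|b,d\rangle$ and $g_{z,yw}=(g_y)_{zw}$. Then
$$q\langle Ug,Vg\rangle=\sum_{w,w',w'',y',z'}\Big(\sum_z\overline{W_{zw',wz'}}\,g_{z,y'w''}\Big)\Big(\sum_y\overline{g_{z',yw'}}\,W_{y'w'',yw}\Big).$$
The two arrays in parentheses have squared norms $\operatorname{Tr}[g^\dagger\mathsf mg]$ and $\operatorname{Tr}[g(\mathsf m\otimes I)g^\dagger]$. So $|\langle Ug,Vg\rangle|\le\eta\|\sigma_1g\|_2\|\sigma_3g\|_2$, and $\{U,V\}\ge-\eta s^2$. Altogether,
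$$\|\mathcal Ag\|_2^2\ge\tfrac12\|sg\|_2^2+\langle g,\widetilde Rg\rangle+\tfrac1q\operatorname{Tr}[gRg^\dagger]\ge Q(g).\tag{19}$$

*Step 3: the bound on $\mathsf m$.* Equation (16) gives $R^v=\mathcal AW^v+W^{\sigma v}$. In terms of the linear maps $\mathbf R:\bar v\mapsto R^v$ and $\mathbf W:\bar v\mapsto W^v$, this reads $\mathbf R=\mathcal A\mathbf W+\mathbf W\bar\sigma$. By (c) and (19),
$$\|\mathcal A^{-1}R^v\|_2^2\le2q\langle v|\gamma|v\rangle\le2q\beta^{-2}\|\sigma v\|^2.$$
Hence $Z=\mathcal A^{-1}\mathbf W\bar\sigma^{-1}$ satisfies $\|\mathcal AZ+Z\bar\sigma\|\le\sqrt{2q}/\beta$.

We have $\|\mathcal A\|\le3\|\sigma\|+2\|W\|_2\le4\sqrt{qd}\,\|\sigma\|$ and $\|\sigma\|\|\sigma^{-1}\|\le\sqrt{1+qd}$. Lemma B.2 with $K=8qd$ therefore gives $\|\mathbf W\bar\sigma^{-1}\|\lesssim\sqrt q/C_0$. Since $\|W^v\|_2^2=\langle v|\mathsf m|v\rangle$, a large $C_0$ yields $\mathsf m\le\frac12\eta q\sigma^2$. Together with (18), this puts $W$ in the interior of $\mathcal K$.

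*Step 4: existence.* For $W\in\mathcal K$ and nonzero $H\in\mathcal S$,
$$\langle H,D\Psi(W)H\rangle=2\operatorname{Tr}[H\Sigma H]+2\operatorname{Tr}[\widetilde H\widetilde W\widetilde H]+\tfrac2q\operatorname{Tr}[HWH]\ge\operatorname{Tr}[H\Sigma H]>0.$$
Here we used $\operatorname{Tr}[\widetilde H\sigma_{12}\widetilde H]=\operatorname{Tr}[H\Sigma H]$. So $D\Psi$ is invertible on $\mathcal K$.

Consider the set of $u\in[0,1]$ for which $\Psi(W)=uR$ has a solution in $\mathcal K$. It contains $0$, and it is closed by compactness. It is open by the inverse function theorem and Steps 1–3, applied to $(\gamma,uR)$. Therefore it contains $1$. ∎

### B.3 Bound on the overlap

Take $W$ from Lemma B.3, and put $\Theta=\operatorname{Tr}[R'(W*W+W^2/q)]$. Let $Q'$ be the form of the pair $(\gamma',R')$, and let $(e_x)$ be the standard basis. Expanding $W$ in the $E_\alpha$ gives
$$\sum_xQ'(W^{e_x})=\Theta+5\operatorname{Tr}[\gamma'\mathsf m].$$
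By swap symmetry,
$$\operatorname{Tr}[R'(\Sigma W+W\Sigma)]=4\operatorname{Re}\sum_x\langle(R')^{\sigma e_x},W^{e_x}\rangle.$$
Condition (c) for $(\gamma',R')$ and Cauchy–Schwarz bound the absolute value of this by
$$4\sqrt{2q\operatorname{Tr}[\gamma'\sigma^2]}\,\sqrt{\Theta+5\operatorname{Tr}[\gamma'\mathsf m]}\le8q\operatorname{Tr}[\gamma'\sigma^2]+\Theta+5\operatorname{Tr}[\gamma'\mathsf m].$$
When we pair (16) with $R'$, the term $\Theta$ cancels. Since $\mathsf m\le q\sigma^2/10$,
$$\operatorname{Tr}[RR']\ge-9q\operatorname{Tr}[\gamma'\sigma^2]=-9C_0^2\Lambda(qd)^2\,q\operatorname{Tr}[\gamma'(\gamma+I/d)].\qquad∎$$
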